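\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{defi}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{ex}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\PP}{\mathcal P}
\newcommand{\OO}{$\mathcal O$}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\qcm}{qcm}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{LOSSLESS \OO-FAMILIES.\\ ORBITS, FIRST INTEGRALS AND QUASI--CONTROLLABILITY}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \OO-families of Kozyakin, Kuznetsov and Pokrovskii are collections of trajectories in which linearity is replaced by a concavity axiom. The lossless ones, whose trajectories are continuous and preserve the Euclidean norm, are studied here. For reversible lossless families the partitions of the state space into closures of reachable sets are determined. They are exactly those induced by the partitions of the sphere into connected, compact, equidistant smooth submanifolds. In particular, these sets are the level sets of finitely many polynomial first integrals. Reversibility is shown to be automatic if the trajectories are equicontinuous. The Euclidean quasi--controllability measure of a reversible lossless family in $\R^N$ is either $0$ or at least $N^{-1/2}$. An octonionic differential inclusion in $\R^{16}$ gives a quasi--controllable lossless family whose reachable sets are those of no linear system.
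\end{abstract}

\section{INTRODUCTION}

Much of the theory of switched linear systems uses linearity only through a weak superposition principle: a state reachable from $x+y$ is the sum of a state reachable from $x$ and a state reachable from $y$. Kozyakin, Kuznetsov and Pokrovskii \cite{KKP} made this principle the main axiom of their \OO-families and derived from it a bound for overshooting. All their examples are generated by matrices. It is natural to ask which reachable sets the axioms permit when no matrices are given.

The question is sharpest for systems that conserve energy. A linear system of this kind generates a compact group. Hence every motion can be approximately undone, and the closures of reachable sets are smooth manifolds defined by polynomial first integrals. For an \OO-family there is no group. Set-valued maps obeying the superposition principle were studied by Ioffe \cite{Io} under the name of fans, and it is known that subadditive set-valued maps may have no linear selections \cite{Pr}.

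In this paper it is shown that these conclusions nevertheless hold for every lossless \OO-family with equicontinuous trajectories. The main result identifies what takes the place of the group: the closures of reachable sets of reversible lossless \OO-families are precisely the fibres of manifold submetries of spheres with connected fibres. This class contains the orbit partitions of compact connected groups, all families of isoparametric hypersurfaces, and all singular Riemannian foliations of spheres with closed leaves. Many of its members come from no group.

The closest earlier work is geometric. Lytchak and Radeschi \cite{LR} and Mendes and Radeschi \cite{MR} proved that such partitions are algebraic, and in \cite{MR} they were characterized by their algebras of polynomials. The regularity of equidistant partitions was studied in \cite{KL,LW}, and convex unions of leaves in \cite{Me}. These works are used or extended below. What is added to them is a characterization which mentions neither smoothness nor polynomials: \emph{the Minkowski sum of any two leaves is a union of leaves}. Both its necessity and its sufficiency appear to be new.

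\section{LOSSLESS \OO-FAMILIES}

Throughout, $N\ge2$, $|\cdot|$ is the Euclidean norm in $\R^N$, $S$ is the unit sphere and $H$ is the Hausdorff distance. Let $\X$ be a collection of \emph{continuous} functions $[0,\infty)\to\R^N$, called trajectories. For $s\le t$ let $\X(u,t,s)$ be the set of values at time $t$ of the trajectories equal to $u$ at time $s$. These sets are assumed nonempty. Put $\X_t(u)=\X(u,t,0)$.

Following \cite{KKP}, $\X$ is called an \emph{\OO-family} if it has these properties:
\begin{itemize}
\item \emph{sewing}: if $t_1\le t_2\le t_3$ and two trajectories meet at time $t_2$, then some trajectory follows the first on $[t_1,t_2]$ and the second on $[t_2,t_3]$;
\item \emph{time invariance}: $\X(u,t,s)=\X_{t-s}(u)$;
\item \emph{homogeneity}: $\X_t(\lambda u)=\lambda\X_t(u)$ for all real $\lambda$;
\item \emph{concavity}: $\X_t(\lambda u+(1-\lambda)v)\subseteq\lambda\X_t(u)+(1-\lambda)\X_t(v)$ for $0\le\lambda\le1$;
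\item the sets $\X_t(u)$, $u\in S$, are bounded by a continuous function of $t$, and $\X_t(u)$ is $H$-continuous in $u$.
\end{itemize}
The first four properties give
\begin{equation}\label{sub}
\X_t(x+y)\subseteq\X_t(x)+\X_t(y),\qquad \X_s(\X_t(x))\subseteq\X_{t+s}(x).
\end{equation}

\begin{defi}
An \OO-family is lossless if $|x(t)|$ is constant along every trajectory. It is equicontinuous if
$\sup\{|y-x|:\ x\in S,\ y\in\X_t(x)\}\to0$ as $t\to0$.
\end{defi}

When the norm is conserved, (\ref{sub}) yields $H(\X_t(x),\X_t(y))\le|x-y|$, so the fifth property is automatic. All the continuous-time examples of \cite{KKP} are equicontinuous.

\subsection{\underline{Orbits}}

\begin{defi}
The orbit $L(x)$ is the closure of $\bigcup_{t\ge0}\X_t(x)$. The family is reversible if $y\in L(x)$ implies $x\in L(y)$. A first integral is a continuous function that is constant on each orbit.
\end{defi}

\begin{lemma}\label{orb}
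Let $\X$ be lossless. Then $L(x)$ is a compact connected subset of $|x|S$ containing $x$, $L(\lambda x)=\lambda L(x)$, and
\begin{equation}\label{add}
L(x+y)\subseteq L(x)+L(y)\qquad(x,y\in\R^N).
\end{equation}
If $y\in L(x)$, then $L(y)\subseteq L(x)$ and
\begin{equation}\label{mon}
\dist(y,L(z))\le\dist(x,L(z))\qquad(z\in\R^N).
\end{equation}
\end{lemma}

\begin{proof}
The first assertions follow from the definitions, (\ref{sub}) and compactness. The inclusion $L(y)\subseteq L(x)$ holds for $y\in\X_t(x)$ by (\ref{sub}). It passes to limits, because (\ref{add}) gives $H(L(y),L(y'))\le|y-y'|$. Finally, let $m\in L(z)$ be nearest to $x$. Then $y\in L(m)+L(x-m)\subseteq L(z)+|x-m|S$.
\end{proof}

Thus a lossless family is reversible exactly when its orbits form a partition of $\R^N$.

\begin{ex}\label{lin}
Let $\mathcal A$ be a bounded set of skew-symmetric matrices. The solutions of $dx/dt\in\operatorname{co}\{Ax:A\in\mathcal A\}$ form a reversible lossless \OO-family. Its orbits are those of the compact group topologically generated by the matrices $e^{tA}$.
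\end{ex}

The next two examples show the role of the hypotheses used below.

\begin{ex}\label{irr}
The continuous curves in $\R^3$ along which $|x|$ is constant and $|x_3|$ does not increase form a lossless \OO-family that is not reversible.
\end{ex}

Here $\X_t(x)=\{w\in|x|S:\ w_3=ax_3\text{ for some }a\in[0,1]\}$ for $t>0$. To check (\ref{sub}), take $w\in\X_t(x+y)$ with its number $a$, and consider the seminorm $q(u)=(|u|^2-a^2u_3^2)^{1/2}$. The planar vector $(w_1,w_2)$ has length $q(x+y)$. By the triangle inequalities it is a sum of planar vectors of lengths $q(x)$ and $q(y)$, as required.

\begin{ex}\label{nrm}
For an arbitrary norm $\|\cdot\|$, the continuous curves along which $\|x\|$ is constant form a reversible \OO-family. Its orbits need be neither smooth nor algebraic.
\end{ex}

Indeed, let $\|w\|=\|x+y\|$. As $u$ runs over the connected set $\|u\|=\|x\|$, the number $\|w-u\|$ takes all values between $\bigl|\|w\|-\|x\|\bigr|$ and $\|w\|+\|x\|$. One of them is $\|y\|$.

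\section{STRUCTURE OF ORBITS}

In this Section the orbit partitions of reversible lossless families are found. In contrast with Example \ref{nrm}, for the Euclidean norm the single inclusion (\ref{add}) forces the orbits to be smooth and algebraic.

\subsection{\underline{Classification theorem}}

A \emph{conical partition} is a partition of $\R^N$ into compact connected sets, called leaves, such that the leaf $L(x)$ through $x$ lies in $|x|S$ and $L(\lambda x)=\lambda L(x)$ for $\lambda>0$. Let $\PP$ be the algebra of polynomials that are constant on each leaf. It contains $|x|^2$ and the homogeneous components of its elements. Leaves are \emph{equidistant} if the distance to any one of them is constant on each of the others.

\begin{theorem}\label{main}
For a conical partition the following are equivalent.
\begin{enumerate}
\item[(a)] The leaves are the orbits of a reversible lossless \OO-family.
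\item[(b)] The inclusion (\ref{add}) holds; equivalently, the Minkowski sum of any two leaves is a union of leaves.
\item[(c)] The leaves in $S$ are equidistant smooth submanifolds without boundary, that is, the fibres of a manifold submetry.
\item[(d)] The algebra $\PP$ separates the leaves and is invariant under the Laplacian $\Delta$.
\end{enumerate}
\end{theorem}

Under (d), finitely many elements of $\PP$ already separate the leaves. This follows from Hilbert's basis theorem for the ideal generated by all $f(x)-f(y)$, $f\in\PP$.

The equivalence of (c) and (d) is due to Mendes and Radeschi \cite[Theorems A and 8]{MR}. The implication (a)$\Rightarrow$(b) is in Lemma \ref{orb}. The next two subsections show that (b) implies (c) and (a), and that (c) and (d) imply (b).

\subsection{\underline{From addition to smoothness}}

The \emph{reach} of a compact set $L$ is the supremum of those $r$ for which every point at distance less than $r$ from $L$ has a unique nearest point in $L$. The tangent cone at $x\in L$ is formed by the limits of vectors $c_n(x_n-x)$, where $c_n>0$, $x_n\in L$ and $x_n\to x$. A vector $v$ is \emph{normal} at $x$ if $\ip vw\le0$ for all $w$ in this cone. The following known facts will be used.

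\begin{enumerate}
\item[(F1)] In a partition of $\R^N$ into compact equidistant sets every leaf has positive reach \cite[Theorem 1.1]{KL}.
\item[(F2)] If $L$ has positive reach, its tangent and normal cones are polar to each other. A vector $v$ shorter than the reach is normal at $x$ if and only if $\dist(x+v,L)=|v|$. The nearest point map is continuous where it is defined \cite[Theorem 4.8]{Fe}.
\item[(F3)] A connected set of positive reach whose tangent cones are all linear subspaces is a $C^{1,1}$ submanifold without boundary \cite[Proposition 1.4]{Ly}.
\item[(F4)] If all leaves of a partition of $\R^N$ into closed equidistant sets are topological manifolds without boundary, then they are smooth \cite[Theorem 1.5]{LW}.
\end{enumerate}
Equidistance alone does not make the leaves manifolds \cite{KL}. The point is to deduce from (\ref{add}) that the normal cones are symmetric.

\begin{proof}[Proof that (b) implies (c) and (a)]
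If $x'\in L(x)$, then $x'=2a+b$ with $a\in L(x)$ and $b\in L(-x)$. Since $|a|=|b|=|x'|$, necessarily $b=-x'$. Hence $L(\lambda x)=\lambda L(x)$ for all real $\lambda$. The proof of (\ref{mon}) shows that the leaves are equidistant, so they have positive reach by (F1).

Let $v\ne0$ be normal to $L=L(x)$ at $x$ and shorter than the reach of $L$. Put $M=L(x+v)$. Every point of either of the leaves $L,M$ is at distance $|v|$ from the other leaf. So the nearest point map $\rho:M\to L$ is continuous and onto.

Take $y\in M$. As $x+v=2x-(x-v)$, we can write $y=2a-b$ with $a\in L$ and $b\in L(x-v)$. The identity
\[
|2a-b|^2=2|a|^2-|b|^2+2|a-b|^2
\]
shows that $|y-a|=|a-b|=|v|$. Therefore $a=\rho(y)$, and
\begin{equation}\label{refl}
2\rho(y)-y\in L(x-v)\qquad(y\in M).
\end{equation}

Let $B_j$ be the closed balls of $M$ with rational radii and centres in a countable dense set. The boundaries in $L$ of the closed sets $\rho(B_j)$ are nowhere dense. By Baire's theorem some $x_0\in L$ lies on none of them. Choose $y_0=x_0+v_0\in\rho^{-1}(x_0)$. Then $\rho$ maps every neighbourhood of $y_0$ onto a neighbourhood of $x_0$.

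Consequently, whenever $x_n\to x_0$ in $L$, there are $v_n\to v_0$ with $x_n+v_n\in M$ and $|v_n|=|v|$. The inequality $|x_n+v_n-x_0|\ge|v|$ reads
\[
2\ip{v_n}{x_n-x_0}\ge-|x_n-x_0|^2 .
\]
It follows that $-v_0$ is normal at $x_0$, and so $\dist(x_0-v_0,L)=|v|$. By (\ref{refl}), $x_0-v_0$ and $x-v$ lie in the same leaf. Hence $\dist(x-v,L)=|v|$, which means that $-v$ is normal at $x$.

Thus all normal cones, and with them all tangent cones, are linear subspaces. Now (F3) and (F4) give (c).

In particular the leaves are path connected. Let $\X$ consist of all continuous curves that stay in one leaf. Sewing is evident, and $\X(u,t,s)=L(u)$ for $s<t$. So $\X$ is a reversible lossless \OO-family with the given orbits.
\end{proof}

\subsection{\underline{From smoothness to addition}}

For a group, (\ref{add}) is obtained by applying one matrix to $x$ and to $y$. In general there is no such matrix, and the Fourier transform is used instead. The projection $\Pi$ below is the averaging operator of \cite{LR,MR}; the properties needed are derived for completeness.

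Assume (c) and (d). By equidistance and scaling, $L(x)$ is $H$-continuous in $x$. Let $\mathcal H_d$ be the space of spherical harmonics of degree $d$. Let $\Pi$ be the orthogonal projection of $L^2(S)$ onto the closure of $\PP|_S$.

\begin{lemma}\label{av}
The operator $\Pi$ maps $\mathcal H_d$ into $\mathcal H_d\cap\PP|_S$. For continuous $\varphi$ one has $\Pi\varphi(x)=\int\varphi\,d\mu_x$, where $\mu_x$ is a probability measure on $L(x)$ that depends only on the leaf and is weakly continuous in $x$. For a residual set of $x\in S$, $\supp\mu_x=L(x)$.
\end{lemma}

\begin{proof}
For homogeneous $f$ of degree $d$ the spherical Laplacian of $f|_S$ equals $\Delta f-d(d+N-2)f$. So $\PP|_S$ is invariant under the spherical Laplacian, and it contains the harmonic components of its elements. This proves the first assertion.

By the Stone--Weierstrass theorem, $\PP|_S$ is uniformly dense in the algebra $\mathcal C$ of continuous functions on $S$ that are constant on leaves. Hence
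\begin{equation}\label{cond}
\int_S g\,\Pi\varphi=\int_S g\varphi\qquad(g\in\mathcal C).
\end{equation}
If a polynomial $\varphi$ is nonnegative on $S$, then taking for $g$ the negative part of $\Pi\varphi$ gives $\Pi\varphi\ge0$. Also $\Pi1=1$. So $\Pi$ is a positive contraction of $C(S)$ into $\mathcal C$, and this defines the measures $\mu_x$. Since $\Pi$ fixes $\dist(\cdot,L(x))$, the measure $\mu_x$ is carried by $L(x)$.

Choose continuous $\varphi_j\ge0$ such that the sets $U_j=\{\varphi_j>0\}$ form a countable base of $S$. It remains to show that each set
\[
Z_j=\{x\in S:\ L(x)\cap U_j\ne\emptyset,\ \Pi\varphi_j(x)=0\}
\]
is nowhere dense. It is the intersection of an open set and a closed set. So otherwise it contains a ball of $S$, with centre $x$ and radius $\varepsilon$ say. Put $g=\max\{\varepsilon-\dist(\cdot,L(x)),0\}$. Every leaf on which $g>0$ meets this ball, so $g\,\Pi\varphi_j=0$. But $g\varphi_j>0$ on $L(x)\cap U_j$, contrary to (\ref{cond}).
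\end{proof}

\begin{proof}[Proof that (c) and (d) imply (b)]
Define $\mu_x$ for all $x\in\R^N$ by dilation, and put
\[
K(x,\xi)=\widehat{\mu_x}(\xi)=\int e^{i\ip y\xi}\,d\mu_x(y).
\]
For real $c$ let $T$ be the integral operator on $S$ with kernel $e^{ic\ip x\xi}$. By the Funk--Hecke theorem it is scalar on each $\mathcal H_d$, so $\Pi T=T\Pi$. These two products have the continuous kernels $\int e^{ic\ip y\xi}d\mu_x(y)$ and $\int e^{ic\ip x\eta}d\mu_\xi(\eta)$. As $c$ is arbitrary,
\[
K(x,\xi)=K(\xi,x)\qquad(x,\xi\in\R^N).
\]
In particular, $K(x,\cdot)$ is constant on leaves.

Let $\nu=\mu_x*\mu_y$. Then $\widehat\nu=K(x,\cdot)K(y,\cdot)$ is constant on leaves as well, and
\[
\int K(z,\xi)\,d\nu(z)=\int K(\xi,z)\,d\nu(z)=\int\widehat\nu\,d\mu_\xi=\widehat\nu(\xi).
\]
Uniqueness of the Fourier transform gives $\nu=\int\mu_z\,d\nu(z)$. Integrate $\dist(\cdot,\supp\nu)$ against both sides. By the weak continuity of $\mu_z$,
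\[
\supp\mu_z\subseteq\supp\nu=\supp\mu_x+\supp\mu_y\qquad\text{for all }z\in\supp\nu .
\]
This is (\ref{add}) whenever the supports of $\mu_x$, $\mu_y$ and $\mu_{x+y}$ are whole leaves. By Lemma \ref{av} such pairs $(x,y)$ are residual, hence dense. The $H$-continuity of the leaves extends (\ref{add}) to all pairs.
\end{proof}

Theorem \ref{main} is proved. The family constructed in it from a given partition is in general not equicontinuous. Which partitions arise from equicontinuous families is not determined here; Theorem \ref{oct} shows that they are not all orbit partitions of groups.

\section{REVERSIBILITY}

Below it is shown that the loss of reversibility seen in Example \ref{irr} is impossible for equicontinuous families. For these families polynomial first integrals can also be produced directly, by the heat flow.

\begin{theorem}\label{rev}
Every equicontinuous lossless \OO-family is reversible. Its polynomial first integrals separate the orbits and form an algebra invariant under $\Delta$.
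\end{theorem}

Hence all four properties of Theorem \ref{main} hold for such a family. The proof occupies this Section and uses none of the cited geometric results.

\subsection{\underline{The Hamiltonian}}

\begin{lemma}\label{speed}
There are $C,t_0>0$ such that $|y-x|\le Ct|x|$ for $y\in\X_t(x)$, $t\le t_0$.
\end{lemma}

\begin{proof}
Choose $t_0$ so that $|y-x|\le|x|/2$ for $y\in\X_t(x)$, $t\le t_0$. Let $0<t\le t_0$, $n=\lfloor t_0/t\rfloor$ and $x_1\in\X_t(x_0)$. Given $x_{j+1}\in\X_t(x_j)$, put $u_j=x_{j+1}-x_j$. Since $\X_t(x_j)\subseteq\X_t(x_{j+1})-\X_t(u_j)$, there is $x_{j+2}\in\X_t(x_{j+1})$ with $u_{j+1}\in\X_t(u_j)$.

Then $u_j\in\X_{jt}(u_0)$, so $|u_j-u_0|\le|u_0|/2$ for $j\le n$. Also $x_n\in\X_{nt}(x_0)$. Summation gives $n|u_0|/2\le|x_n-x_0|\le|x_0|/2$, and $C=2/t_0$ will do.
\end{proof}

Define
\[
h(x,\xi)=\limsup_{t\downarrow0}\ t^{-1}\sup_{y\in\X_t(x)}\ip{y-x}\xi .
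\]
This function is positively homogeneous and subadditive in each variable, and $|h(x,\xi)|\le C|x||\xi|$. So it is continuous and separately convex. Trajectories are Lipschitz and satisfy $\ip{\dot x}\xi\le h(x,\xi)$ for all $\xi$ wherever they are differentiable.

For $y\in\X_t(x)$ losslessness gives $\ip{y-x}x=-|y-x|^2/2=O(t^2)$. Thus $h$ vanishes on pairs of collinear vectors, and by subadditivity
\begin{equation}\label{shear}
h(x,\xi+\lambda x)=h(x,\xi)=h(x+\lambda\xi,\xi)\qquad(\lambda\in\R).
\end{equation}

For a function $g$ write $g_\tau=e^{\tau\Delta}g=g*\gamma_\tau$, where $\gamma_\tau$ is the heat kernel.

\begin{lemma}\label{lyap}
An $\ell$-Lipschitz function $g$ is nonincreasing along all trajectories if and only if $h(x,\nabla g(x))\le0$ almost everywhere. In this case
\begin{equation}\label{moll}
h(x,\nabla g_\tau(x))\le C\ell\sqrt{2N\tau}\qquad(x\in\R^N,\ \tau>0).
\end{equation}
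\end{lemma}

\begin{proof}
If $g$ is nonincreasing and differentiable at $x$, then Lemma \ref{speed} gives $\ip{y-x}{\nabla g(x)}\le o(t)$ uniformly in $y\in\X_t(x)$. Conversely, let the inequality hold almost everywhere. Then $h(x,\nabla g(y))\le C\ell|x-y|$ for almost all $y$, and Jensen's inequality gives (\ref{moll}). This bounds the derivative of $g_\tau$ along any trajectory. Let $\tau\to0$.
\end{proof}

\subsection{\underline{Recurrence}}

Fix $z$ and put $g=\dist(\cdot,L(z))$. By (\ref{mon}), $g$ is nonincreasing along trajectories. Shears generate $SL_2(\R)$, so by (\ref{shear}) the function $h$ is invariant under the rotations
\[
(x,\xi)\mapsto(x\cos\theta+\xi\sin\theta,\ -x\sin\theta+\xi\cos\theta).
\]
So is the measure $\gamma\otimes\gamma$, where $\gamma$ is the standard Gaussian measure. Therefore $\iint h(x,\xi)\,g(x\cos\theta+\xi\sin\theta)\,d\gamma\,d\gamma$ does not depend on $\theta$. Differentiating at $\theta=0$, by dominated convergence, we get
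\begin{equation}\label{gauss}
\iint h(x,\xi)\ip{\nabla g(x)}\xi\,d\gamma(\xi)\,d\gamma(x)=0 .
\end{equation}
Let $p=\nabla g(x)\ne0$ and let $R$ be the reflection in $p^\perp$. The inner integral equals
\[
\int_{\ip p\xi>0}\bigl(h(x,\xi)-h(x,R\xi)\bigr)\ip p\xi\,d\gamma(\xi).
\]
Here $\xi-R\xi$ is a positive multiple of $p$, and $h(x,p)\le0$. So the integrand is nonpositive. By (\ref{gauss}) and continuity in $\xi$, it vanishes identically for almost all such $x$. Taking $\xi=p$ gives $h(x,-p)=h(x,p)\le0$.

By Lemma \ref{lyap}, $-g$ is nonincreasing too, so $g$ is a first integral. If $z\in L(x)$, then $g(x)=g(z)=0$, that is, $x\in L(z)$. Reversibility is proved.

\subsection{\underline{Polynomial first integrals}}

\begin{lemma}\label{heat}
If $g$ is a Lipschitz first integral with compact support, then $g_\tau$ is a first integral for every $\tau>0$.
\end{lemma}

\begin{proof}
Put $w(\tau)=\sup_xh(x,\nabla g_\tau(x))$. Fix $x$ and $\tau$. Let $e_1,\dots,e_N$ be orthonormal eigenvectors of the Hessian of $g_\tau$ at $x$, with eigenvalues $\lambda_i$. With $p=\nabla g_\tau(x)$ and $q_i=\partial_{e_i}^2\nabla g_\tau(x)$,
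\[
\nabla g_\tau(x\pm se_i)=p\pm s\lambda_ie_i+\tfrac12s^2q_i+O\bigl(s^3/(1+|x|)\bigr),\qquad0<s\le1 .
\]
All derivatives of $g_\tau$ decay rapidly. So the errors here and below are uniform in $x$, and in $\tau$ from a compact subinterval of $(0,\infty)$.

By (\ref{shear}) one may subtract $\lambda_i(x\pm se_i)$ from this gradient without changing the value of $h$. Hence
\[
w(\tau)\ge h\bigl(x\pm se_i,\ p-\lambda_ix+\tfrac12s^2q_i\bigr)-O(s^3).
\]
The second argument no longer depends on the sign. Convexity in the first argument and (\ref{shear}) give $w(\tau)\ge h(x,p+\frac12s^2q_i)-O(s^3)$. Now average over $i$, using convexity in the second argument and $\sum q_i=\partial_\tau\nabla g_\tau(x)$:
\[
w(\tau)\ge h\bigl(x,\nabla g_{\tau+s^2/(2N)}(x)\bigr)-O(s^3).
\]
Thus $w(\tau+\delta)\le w(\tau)+O(\delta^{3/2})$ locally uniformly, and $w$ is nonincreasing. By (\ref{moll}), $w\le0$. The same applies to $-g$, and Lemma \ref{lyap} finishes the proof.
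\end{proof}

Let $y\notin L(x)$ and $g=\max\{1-\dist(\cdot,L(x)),0\}$. For small $\tau$ the entire function $g_\tau$ is a first integral with $g_\tau(x)\ne g_\tau(y)$. Since $L(\lambda u)=\lambda L(u)$, the homogeneous terms of its Taylor series at $0$ are first integrals. One of them separates $x$ from $y$.

Finally, let $f$ be a polynomial first integral. Apply Lemma \ref{heat} to the products of $f$ with radial cut-off functions and pass to the limit. Then $f_\tau$ is a first integral, and so is $\Delta f=\partial_\tau f_\tau|_{\tau=0}$. Theorem \ref{rev} is proved.

Lemma \ref{speed} adapts the classical argument for groups without small subgroups. The use of an invariant measure is modelled on the controllability of conservative systems \cite{Lo}. Separately sublinear functions satisfying (\ref{shear}) belong to the theory of convexity on Grassmann cones \cite{BES}.

\section{QUASI--CONTROLLABILITY}

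A family is \emph{quasi--controllable} \cite{KKP} if no subspace other than $\{0\}$ and $\R^N$ contains the orbits of all its points. Let $\qcm_s(\X)$ be the infimum, over $x\in S$, of the Euclidean inradius of the absolutely convex hull of $\bigcup_{t\le s}\X_t(x)$. The \emph{quasi--controllability measure} is $\qcm(\X)=\sup_s\qcm_s(\X)$. In \cite{KKP} the overshooting of a stable quasi--controllable family is bounded by $1/\qcm(\X)$. A lossless family has overshooting $1$, and in the reversible case the bound turns out to exceed this by a factor of at most $\sqrt N$.

\subsection{\underline{A gap for the measure}}

\begin{theorem}\label{gap}
A reversible lossless \OO-family is quasi--controllable if and only if every quadratic form among its first integrals is a multiple of $|x|^2$. In this case $\qcm(\X)\ge N^{-1/2}$; otherwise $\qcm(\X)=0$.
\end{theorem}

For foliations the link between invariant subspaces and quadratic forms is in \cite{MR2}.

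\begin{proof}
The inradius of a symmetric convex set is the minimum of its support function on $S$. So by Dini's theorem
\begin{equation}\label{qcm}
\qcm(\X)=\min_{x,\xi\in S}\ \max_{y\in L(x)}|\ip y\xi| .
\end{equation}
If $U$ is a nonzero proper invariant subspace, then $x\in U$ and $\xi\perp U$ give $\qcm(\X)=0$. Moreover $\dist(\cdot,U)^2$ is a first integral, by equidistance. Conversely, if a quadratic form is a first integral, the eigenspace of its largest eigenvalue is invariant.

Now let $\X$ be quasi--controllable. For $\xi\in S$ write $\ip y\xi^2=1/N+Y(y)$ on $S$, where $Y\in\mathcal H_2$. By Lemma \ref{av}, $\Pi Y$ is a traceless quadratic form that is constant on orbits, hence zero. Thus $\int\ip y\xi^2d\mu_x(y)=1/N$ for all $x\in S$, and (\ref{qcm}) gives the bound.
\end{proof}

The order $N^{-1/2}$ cannot be improved, even in Example \ref{lin}. Let $U(2)$ act on the homogeneous complex polynomials of degree $n\ge1$ in two variables, with the $L^2$ norm for the probability measure on the sphere of $\mathbb C^2$. This action is irreducible over $\R$, and $N=2(n+1)$. The evaluations at points of that sphere have norm $\sqrt{n+1}$ and form one orbit. By \cite{RW} there are nonzero such polynomials $f$ with $\|f\|_\infty\le c\|f\|_2$, where $c$ does not depend on $n$. So (\ref{qcm}) is at most $c/\sqrt{n+1}$.

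\subsection{\underline{An octonionic family}}

Let $\mathbb O$ be the octonions. For $v=(s,a)\in\R\oplus\mathbb O=\R^9$ define a symmetric operator on $\R^{16}=\mathbb O^2$ by
\[
P_v(x_1,x_2)=(sx_1+ax_2,\ \bar ax_1-sx_2),\qquad P_v^2=|v|^2I .
\]
The Hopf map $\pi(x)=(|x_1|^2-|x_2|^2,\,2x_1\bar x_2)$ satisfies $\ip{\pi(x)}v=\ip{P_vx}x$ and $|\pi(x)|=|x|^2$. So for a unit vector $p$, the equality $\pi(x)=|x|^2p$ holds exactly on the eight-dimensional space $E_p=\ker(P_p-I)$. For $x\in E_p$ put
\[
F_0(x)=\{u\in E_p:\ u\perp x,\ |u|\le|x|\}.
\]

An orthonormal basis of $\R^9$ gives anticommuting matrices $P_0,\dots,P_8$. The products $P_iP_j$, $i<j$, span $\mathfrak{spin}(9)$. There is an isomorphism $A\mapsto\hat A$ of this algebra onto $\mathfrak{so}(9)$ with $\pi(e^{tA}x)=e^{t\hat A}\pi(x)$. Let $SO(3)$ act diagonally on $\R^9=(\R^3)^3$, and define $A_\omega$, $\omega\in\R^3$, by
$\hat A_\omega(p_1,p_2,p_3)=(\omega\times p_1,\omega\times p_2,\omega\times p_3)$.

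\begin{theorem}\label{oct}
The solutions of the differential inclusion
\[
dx/dt\in F(x)=F_0(x)+\{A_\omega x:\ |\omega|\le1\}
\]
form an equicontinuous, lossless, quasi--controllable \OO-family in $\R^{16}$. Its nonzero orbits have dimension $9$ or $10$. The linear maps that send each orbit into itself form a compact group of dimension $3$. Hence no linear differential inclusion has these orbits.
\end{theorem}

The orbit partition is a composed foliation in the sense of Radeschi \cite{Ra}; the homogeneity of such foliations is studied in \cite{GR}. The new point is that it is generated by an inclusion obeying the axioms.

\begin{proof}
The orthogonal projection onto $E_p$ is $(I+P_p)/2$. So the support function $k(x,\cdot)$ of $F_0(x)$ satisfies
\[
k(x,\xi)^2=\tfrac12\bigl(|x|^2|\xi|^2+\ip{\pi(x)}{\pi(\xi)}\bigr)-\ip x\xi^2 .
\]
This is symmetric in $x$ and $\xi$, so $k$ is a seminorm in $x$ too. Hence $F$ is continuous, $F(\lambda x)=\lambda F(x)$ and $F(x+y)\subseteq F(x)+F(y)$. Moreover $0\in F(x)\subseteq x^\perp$, and $F$ has linear growth. This gives losslessness, equicontinuity, sewing, time invariance and homogeneity.

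For concavity let $z(t)$ be a solution with $z(0)=x+y$, and consider
\[
\dot u\in F(u)\cap\bigl(\dot z(t)-F(z(t)-u)\bigr),\qquad u(0)=x .
\]
For almost all $t$ the right side is nonempty, convex and compact. It is measurable in $t$, upper semicontinuous in $u$ and of linear growth. Such an inclusion has a global solution \cite[Theorem 5.2]{De}. Then $u$ and $z-u$ are trajectories starting at $x$ and $y$.

Along trajectories the Gram matrix and the determinant of the three blocks of $\pi(x)$ are constant, so $\pi(x)$ stays in one $SO(3)$-orbit. One can move along the whole of that orbit by the $A_\omega$, and along the whole fibre of $\pi$ by $F_0$. Thus $L(x)=\pi^{-1}(SO(3)\pi(x))$, which has dimension $7+2$ or $7+3$ for $x\ne0$. A nonzero invariant subspace therefore contains two distinct spaces $E_p$. They meet only at $0$, so they span $\R^{16}$.

The linear maps preserving each orbit form a closed subgroup of $O(16)$. Let $B$ belong to its Lie algebra. A product $P_J$ of the $P_j$, $j\in J$, is traceless for $0<|J|<9$, since it anticommutes with some $P_i$. So the $36+84=120$ skew-symmetric matrices $P_J$ with $|J|=2,3$ form an orthogonal basis of $\mathfrak{so}(16)$. Write $B=\sum b_JP_J$. The coefficients with $|J|=3$ define an alternating three-form $\beta$ on $\R^9$, independent of the basis.

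Let $p,v$ be orthonormal, with $v$ normal to $SO(3)p$ at $p$. Choose the basis so that $P_0=P_p$ and $P_1=P_v$. Differentiating $\ip{\pi(e^{tB}x)}v$ at $t=0$ gives $\ip{P_1Bx}x=0$ for $x\in E_p$. Let $J\subseteq\{2,\dots,8\}$, $|J|=3$. The matrix $(I+P_0)P_JP_1$ is symmetric with range in $E_p$, so it is a linear combination of matrices $xx^T$, $x\in E_p$. Therefore
\[
0=\tr\bigl((I+P_0)P_JP_1\,P_1B\bigr)=-16\,b_J .
\]
So $\beta$ vanishes on $\{p,v\}^\perp$. Any three vectors lie in a subspace of this form: take $p$ orthogonal to them, after which $v$ is subject to at most seven linear conditions. Hence $\beta=0$ and $B\in\mathfrak{spin}(9)$.

Now $\hat Bp$ is tangent to $SO(3)p$ for every $p$. Vectors $p$ with one nonzero block show that $\hat B$ is block diagonal. Vectors $p=(q,q,q)$ show that its three blocks coincide. Thus $B=A_\omega$ for some $\omega$, and the group has dimension $3$.

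The transition matrices of a linear inclusion with the same orbits would lie in this group. Its orbits would then have dimension at most $3$, which is impossible.
\end{proof}

\end{document}
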